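\documentclass[11pt]{article}

\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\MBTF}{\textsc{Move-Big-To-Front}}
\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Short Proof of Maximum Throughput\\
on Adversarial Multiple Access Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $n$ named stations that know $n$ and share a synchronous multiple access channel.
Packets come from a leaky-bucket adversary of rate~$1$, which injects at most $L+b$ of them in any $L$ consecutive rounds.
Chlebus, Kowalski and Rokicki proved that their deterministic algorithm \MBTF, which uses one control bit per message, never has more than $2(n^2+b)$ packets queued.
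We give a simpler proof of this theorem, and it yields the better bound $n^2+b$.
The proof is a single count, the same for every station.
The new bound is within $2n-2$ of the worst case of the algorithm.
We also shorten the proof that quadratic queues are unavoidable: for $b\ge 1$, every deterministic distributed algorithm can be forced to hold at least $\binom{n}{2}+b$ packets, where the original bound was $(\frac n2-1)^2$.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A multiple access channel delivers a message in a round only when a single station transmits.
It can therefore carry at most one packet per round.
When packets also arrive at the rate of one per round, a wasted round may never be made up for.
Some waste cannot be avoided, because a station does not see the queues of the others.

Chlebus, Kowalski and Rokicki~\cite{CKR09} showed that the queues can nevertheless be kept bounded.
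Their main theorem says that algorithm \MBTF$(n)$ stores at most $2(n^2+b)$ packets against a leaky-bucket adversary of rate~$1$ and burstiness~$b+1$.
They complemented it with an $\Omega(n^2)$ lower bound for all deterministic distributed algorithms.
Our purpose is to prove the main theorem as directly as we can.
We treat the lower bound as well, so that the optimality of the algorithm up to a constant factor is proved in full.

\paragraph{Related work.}

Adversarial queuing originates in the work on routing by Borodin et al.~\cite{BKRSW01} and Andrews et al.~\cite{AAFLLK01}.
It was brought to multiple access channels by Bender et al.~\cite{BFHKL05} for randomized backoff, and by Chlebus et al.~\cite{CKR12} for deterministic algorithms.

The closest earlier argument is the original one~\cite[Theorem~8]{CKR09}.
It selects a time segment in which at least $n^2$ packets are always queued, so that some queue is long by the pigeonhole principle.
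It then examines silent rounds in three situations: for stations that are never found to be big in the segment, for stations before they are first found to be big, and for stations afterwards.
The resulting count is added to a separate bound on the packets present at the start of the segment.
Chlebus et al.~\cite{CHJKK} and Hradovich et al.~\cite{HKK} adapted the algorithm to channels on which few stations may be switched on at a time.
Their proofs keep this plan, with dense and sparse intervals and with pre-big and post-big stations.

Anantharamu et al.~\cite{ACKR19} bounded the queues of \MBTF\ by $\rho(1+\rho)n^2+b$ for injection rates $\rho<1$.
Bie\'nkowski et al.~\cite{BJKK18} allowed unrestricted injections and designed another algorithm, whose total number of queued packets exceeds that of any competitor by only $\cO(n^2)$.
Their algorithm is also competitive for the length of the longest queue, a measure we do not consider.

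\paragraph{Summary of the results.}

Theorem~\ref{thm:upper} gives the bound $n^2+b$ for the unmodified algorithm, for all $n\ge 1$ and $b\ge 0$.
The proof goes back to the last time the token went through the whole list without meeting a big station.
It shows that, for each station,
\[
\text{(packets held at that time)}+\text{(silent rounds caused since then)}\ \le\ n .
\]
Summing over the stations gives the theorem.
No segment of heavy load has to be selected, the pigeonhole principle is not used, and the stations are not divided into classes.
The factor~$2$ in front of $n^2$ disappears because old packets and silent rounds are counted together.

The algorithm, the notion of a pass of the token, and the observation that stations drift towards the end of the list are from~\cite{CKR09}.
Looking back to the last moment of light load is the usual busy-period reasoning of queuing theory.
What we add is the choice of this moment and the inequality above.

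Theorem~\ref{thm:lower} is the lower bound, which holds for $b\ge 1$ and is independent of Theorem~\ref{thm:upper}.
Table~\ref{tab:bounds} compares the bounds.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l||c|c|}
\hline
& \textsf{in \cite{CKR09}} & \textsf{here}\\
\hline\hline
\MBTF, upper bound & $2(n^2+b)$ & $n^2+b$\\
\hline
any deterministic distributed algorithm, lower bound ($b\ge1$) & $(\frac n2-1)^2$ & $\binom n2+b$\\
\hline
\end{tabular}
\caption{\label{tab:bounds}
The worst-case number of queued packets, for $n$ stations and the leaky-bucket adversary of type $(1,b)$.}
\end{table}

\paragraph{Structure of the document.}

Section~\ref{sec:technical} fixes the model.
Section~\ref{sec:any} contains the algorithm and all the proofs.
Section~\ref{sec:conclusion} states what remains open.

\section{Technical Preliminaries}
\label{sec:technical}

We work in the model of~\cite{CKR09}.
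There are $n$ stations, named $1,\dots,n$, and each knows its name and the number~$n$.
An execution is an infinite sequence of rounds $1,2,\dots$, and it starts with no packets in the system.

\paragraph{Multiple access channel.}

In a round, each station first transmits a message or pauses, then receives feedback from the channel, and then receives the packets injected into it in this round.
A message contains at most one packet, and may contain control bits.
If exactly one station transmits, then every station \emph{hears} its message, and the packet in the message leaves the system.
Otherwise no message is heard.
Packets leave a station in no other way.
A round is \emph{silent} if nobody transmits, and \emph{void} if no packet is heard.
A channel has \emph{collision detection} if its feedback distinguishes silence from multiple transmissions.
Our upper bound does not need collision detection, and our lower bound permits it.

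\paragraph{Adversaries.}

For an integer $b\ge 0$, the \emph{leaky-bucket adversary of type $(1,b)$} injects packets into stations of its choice, at most $L+b$ in total during any $L$ consecutive rounds.
Its \emph{burstiness}, the largest number of packets it can inject in one round, is $b+1$.

\paragraph{Algorithms and their quality.}

Algorithms are \emph{deterministic} and \emph{distributed}.
This means that the action of a station in a round is determined by its name, the number~$n$, the earlier feedback, and the numbers of packets injected into this station in the earlier rounds.
The \emph{load of a station} is the number of packets it holds, including the one it is about to transmit.
The \emph{total load} is the sum of the loads of all stations.
An algorithm is \emph{stable} against an adversary if the total load stays bounded in every execution.

\section{Any Number of Stations}
\label{sec:any}

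We recall the algorithm and bound its total load.
Then we show that no deterministic distributed algorithm does much better.

\paragraph{Stable algorithm.}

Algorithm \MBTF$(n)$ of~\cite{CKR09} keeps the stations in a list, initially ordered by their names.
One station holds a token, initially the one at the front.
A round in which station~$p$ holds the token is a \emph{turn} of~$p$.
In its turn, $p$ transmits a packet if it has one, and all the other stations pause.
Station~$p$ is \emph{big} in this turn if its load at the start of the round is at least~$n$, and it reports this by a control bit.
\begin{itemize}
\item If $p$ is big, then it moves to the front of the list and retains the token.
\item If $p$ is not big, then the token goes to the next station in the list, or to the front station if $p$ is last.
\end{itemize}
Every station can track the list and the token from the feedback.
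In each round either a packet is heard, or the holder of the token is empty and the round is silent.

An execution splits into \emph{passes}.
A pass begins with the token at the front and follows it down the list.
It ends with the first turn of a big station, and is then called \emph{interrupted}.
If no station is big in its turn, then the pass ends with the turn of the last station and is called \emph{complete}.
In both cases the token is at the front in the next round, which begins the next pass.
A station has at most one turn in a pass.

In an interrupted pass, the big station jumps over all the stations visited before it.
So the list has the following property:
\begin{itemize}
\item[$(*)$]
A station that has a turn in an interrupted pass, and is not big in this turn, moves one place back at the end of the pass.
A station moves forward only in a turn in which it is big.
\end{itemize}

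\begin{theorem}
\label{thm:upper}
For all $n\ge 1$ and $b\ge 0$, the total load of algorithm \MBTF$(n)$ against the leaky-bucket adversary of type $(1,b)$ never exceeds $n^2+b$.
\end{theorem}

\begin{proof}
Fix a round~$t$.
Let $s$ be the first round of the last complete pass that begins by round~$t$, and let $s=1$ if there is no such pass.
Let $x_p$ be the load of station~$p$ at the start of round~$s$.
Then $x_p<n$, because either $p$ is not big when its turn comes in that pass, or $s=1$ and $x_p=0$.

Number the turns of $p$ in $[s,t]$ by $1,2,\dots$\,.
The first $x_p$ of them are not silent.
We claim that no turn $j>n$ is silent either.
Suppose that it is, and consider the $n$ turns $j-n+1,\dots,j$.
Station~$p$ loses at most one packet per turn and is empty at the start of turn~$j$, so it is not big in any of these turns.
None of them is turn~$1$, so by the choice of~$s$ they all belong to interrupted passes.
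By~$(*)$, station~$p$ moves back $n$ times without moving forward in between.
This is impossible in a list of $n$ places.

Thus $p$ has at most $n-x_p$ silent turns in $[s,t]$.
With $X=\sum_p x_p$, at most $n^2-X$ of the $L=t-s+1$ rounds in $[s,t]$ are silent, and a packet is heard in each of the others.
Let $A\le L+b$ be the number of packets injected in $[s,t]$.
The total load at the end of round~$t$ is at most
\begin{equation}
\label{eqn:load}
X+A-\bigl(L-(n^2-X)\bigr)\ =\ n^2+(A-L),
\end{equation}
which is at most $n^2+b$.
\end{proof}

This completes the proof of the main theorem of~\cite{CKR09}.
The constraint on the adversary was used only after~\eqref{eqn:load} was derived.
Hence \MBTF\ also has the kind of guarantee on total load that was studied in~\cite{BJKK18}.

\begin{corollary}
\label{cor:competitive}
For arbitrary injections and at the end of any round, the total load of \MBTF$(n)$ exceeds by at most $n^2$ that of any schedule that receives the same injections and delivers at most one packet per round, even a centralized offline one.
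\end{corollary}

\begin{proof}
In the notation of~\eqref{eqn:load}, such a schedule holds at least $A-L$ packets at the end of round~$t$.
\end{proof}

The bound of Theorem~\ref{thm:upper} cannot be lowered by more than $2n-2$.

\begin{proposition}
\label{prop:tight}
For all $n\ge1$ and $b\ge0$, the leaky-bucket adversary of type $(1,b)$ can make the total load of \MBTF$(n)$ reach $(n-1)^2+b+1$.
\end{proposition}

\begin{proof}
When a station transmits, inject one packet into it in the same round.
In a silent round, inject one packet into a station among $1,\dots,n-1$ whose load is below $n-1$, as long as there is one.
No station becomes big and station~$n$ stays empty, so every pass contains a silent round.
The total load grows by one in each silent round and is unchanged in the other rounds, so it reaches $(n-1)^2$.
Inject $b+1$ packets in the next silent round.
\end{proof}

\paragraph{Lower bound for all algorithms.}

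The next theorem strengthens~\cite[Theorem~9]{CKR09}.
We keep the idea of that proof, which is to construct stages in which one \emph{pivot} station receives all the new packets while every other station transmits.
We also use the device of alternately adding and deleting an injection, from the proofs of~\cite[Theorems~2 and~7]{CKR09}.
Two extremal choices, of the starting point and of the pivot, replace the round-by-round construction of the execution.

\begin{theorem}
\label{thm:lower}
Let $n\ge 1$ and $b\ge 1$.
For every deterministic distributed algorithm for $n$ stations, even with collision detection, the leaky-bucket adversary of type $(1,b)$ can keep the total load at least $\binom n2+b$ at the end of every round from some round on.
\end{theorem}

\begin{proof}
Call a finite prefix of an execution \emph{balanced} if its injections conform to type $(1,1)$ and, for every~$L$, at most $L$ packets are injected in its last $L$ rounds.
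The empty prefix is balanced.
It suffices to find a balanced prefix that ends with total load at least~$\binom n2$.
The adversary may then inject $b+1$ packets in the next round and one packet in each later round.

If the final total loads of balanced prefixes are unbounded, then we are done.
Otherwise let $M$ be their maximum, and call a balanced prefix \emph{extremal} if it ends with total load~$M$.
We show that $M\ge\binom n2$.
Call a continuation of a prefix \emph{steady} if it injects one packet in each round, except for at most one round in which it injects two.

\noindent
\textsf{Step 1:} \emph{A steady continuation of an extremal prefix has no void round.}

Otherwise, stop it at its first void round.
Change the injection in this round to no packet if an earlier round of the continuation had two, and to one packet if not.
The round stays void, because injections come after transmissions.
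We obtain a balanced prefix with total load $M+1$, which is a contradiction.

It follows that an extremal prefix stays extremal when it is prolonged with one packet per round.

\noindent
\textsf{Step 2:} \emph{Every extremal prefix can be prolonged to an extremal prefix by a stage in which one station, the pivot, receives all the injected packets and every other station loses a packet.}

For a station~$p$, let $\cE_p$ be the continuation that injects one packet per round into~$p$.
Let $T_p$ be the first round of $\cE_p$ in which $p$ transmits.
This round exists, as the total load stays equal to~$M$.
Choose as the pivot a station~$p$ with the largest~$T_p$, and let the stage be $\cE_p$ up to round~$T_p$.
By Step~1, we only need to show that every station $q\ne p$ transmits in the stage.

Consider only the rounds up to~$T_p$.
Transform $\cE_p$ into $\cE_q$ one round at a time, by first adding the injection into~$q$ and then deleting the injection into~$p$.
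This gives a chain of steady continuations, in which neighbors differ in the injections into a single station.
By Step~1, exactly one station transmits in each round of each of them.

Suppose that all members of the chain have the same feedback before some round.
In two neighbors, all stations but one must act identically in this round.
Since exactly one station transmits in each, it is the same station in both.
So the transmitter is the same along the whole chain.
If it is neither $p$ nor~$q$, then its injections are the same in all members, hence so is its message, and the feedback agrees for one more round.

By induction, the first transmission by either $p$ or~$q$ is made in the same round and by the same station in $\cE_p$ and in~$\cE_q$.
If this station were~$p$, then we would have $T_q>T_p$.
So it is~$q$, as required.

\noindent
\textsf{Step 3:} \emph{Counting the packets.}

Start from an extremal prefix, let $y_q$ be the load of station~$q$ at its end, and perform $n-1$ stages in a row.
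For $1\le j\le n-1$, at least $n-j$ stations are not the pivot of any of the first $j$ stages.
During these stages, each such station~$q$ receives no packet and loses at least~$j$, so $y_q\ge j$.
Therefore
\[
M\ =\ \sum_q y_q\ =\ \sum_{j\ge1}\bigl|\{q: y_q\ge j\}\bigr|\ \ge\ \sum_{j=1}^{n-1}(n-j)\ =\ \binom n2 .
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The stability of \MBTF\ at injection rate~$1$ comes down to one fact: counting from the start of the last complete pass, a station can be silent only in its first $n$ turns.
For $b\ge1$, Theorems~\ref{thm:upper} and~\ref{thm:lower} place the best worst-case total load of a deterministic distributed algorithm between $\binom n2+b$ and $n^2+b$.
We do not know the optimal coefficient of~$n^2$.
By Proposition~\ref{prop:tight}, a coefficient smaller than~$1$ would require a different algorithm.

\end{document}
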